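# A Counting Proof of the Decomposition Theorem for Multivariate Regression Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the decomposition theorem of Javidian and Valtorta (2018a) for multivariate regression chain graphs (MVR CGs). The theorem confines the search for a set that $m$-separates two vertices to single nodes of an $m$-separation tree. Its original proof uses five lemmas, a local Markov property, and a nested case analysis. Ours starts from the definitions and uses one elementary lemma and the fact that a nonempty forest has fewer edges than nodes. It also shows that the separator can be read off from a suitable node and an ordering of the chain components.

**Keywords:** MVR chain graph, decomposition, $m$-separation tree, $m$-separator, structural learning.

## 1. Introduction

A probabilistic graphical model describes conditional independencies by separations in a graph. Bayesian networks do this with directed acyclic graphs (DAGs). The multivariate regression chain graphs (MVR CGs) of Cox and Wermuth (1993) also allow bidirected edges, which can stand for unobserved common causes. Constraint-based algorithms, such as that of Sonntag and Peña (2012), learn these graphs by searching for a separating set for each pair of vertices. Decomposition methods restrict this search to small sets of variables.

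Xie et al. (2006) proved that, for a DAG, it is enough to search inside the nodes of a separation tree. Related results hold for LWF chain graphs (Ma et al., 2008) and AMP chain graphs (Javidian et al., 2020). Recursive versions, which split a set of variables into two parts at a time, were obtained for DAGs by Xie and Geng (2008) and for maximal ancestral graphs by Li et al. (2026). The theorem for MVR CGs is due to Javidian and Valtorta (2018a, Theorem 3). In a companion note, they used the same plan to simplify the proof for DAGs (Javidian and Valtorta, 2018b). These two proofs are the closest to ours.

In this paper, we prove the theorem for MVR CGs by counting. Consider the nodes of the tree that contain two given non-adjacent vertices. If one of these nodes fails to separate them, a connecting chain directs us to a neighboring node that also contains both. Two nodes cannot direct us to each other, so some node does not fail.

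Section 2 fixes the terminology, and Section 3 states the results. Section 4 compares the argument with earlier ones and identifies the ideas taken from them. Section 5 concludes. The complete proof is in Appendix A, and Appendix B deduces the correctness of the recovery algorithm.

## 2. Definitions and Concepts

Graphs are finite, have no loops, and have at most one edge between any two vertices. Each edge is directed ($\to$) or bidirected ($\leftrightarrow$). A *chain* is a sequence of distinct vertices in which consecutive vertices are adjacent. Its vertices other than the two ends are *interior*. An interior vertex is a *collider* if both of its edges on the chain have an arrowhead at it, and a *noncollider* otherwise. We write $An(Z)$ for the set consisting of $Z$ and all vertices with a directed path into $Z$.

A chain with ends outside $Z$ is *$m$-connecting* given $Z$ if none of its noncolliders is in $Z$ and all of its colliders are in $An(Z)$. Otherwise it is *blocked* by $Z$. We say that $Z$ *$m$-separates* $X$ and $Y$ if these three sets are pairwise disjoint and $Z$ blocks every chain between $X$ and $Y$ (Richardson, 2003). We allow any of the sets to be empty.

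Call a step from $a$ to $b$ *forward* if $a\to b$ or $a\leftrightarrow b$. A *partially directed cycle* is a cycle of forward steps, at least one of which uses a directed edge. An *MVR CG* is a graph with no such cycle. Throughout, $G=(V,E)$ is an MVR CG.

The usual ordering of the chain components can be expressed by a *level function*, that is, a map $\ell:V\to\mathbb Z$ such that
$$
a\to b\ \Longrightarrow\ \ell(a)<\ell(b),\qquad\quad a\leftrightarrow b\ \Longrightarrow\ \ell(a)=\ell(b). \tag{1}
$$
To obtain one, let $R(x)$ be the set of vertices from which $x$ can be reached in zero or more forward steps, and put $\ell(x)=|R(x)|$. If $a\leftrightarrow b$, then $R(a)=R(b)$. If $a\to b$, then $R(a)\subseteq R(b)\setminus\{b\}$, since a shortest forward route from $b$ to $a$ would close a partially directed cycle.

Let $T$ be a tree whose *nodes* are distinct subsets of $V$. Deleting an edge $CD$ of $T$ leaves two subtrees. The *$C$-side* of this edge is the union of the nodes in the subtree containing $C$, with the vertices of $C\cap D$ removed. The *$D$-side* is defined in the same way.

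**Definition 1** (Javidian and Valtorta, 2018a). The tree $T$ is an *$m$-separation tree* for $G$ if

- the union of its nodes is $V$, and
- for each edge $CD$ of $T$, the set $C\cap D$ $m$-separates the two sides of that edge.

In particular, the two sides and $C\cap D$ are pairwise disjoint, and their union is $V$.

## 3. Decomposition of Structural Learning

The following is the decomposition theorem.

**Theorem 2** (Javidian and Valtorta, 2018a, Theorem 3). *Suppose that $T$ is an $m$-separation tree for an MVR CG $G$, and that $u,v$ are distinct vertices. Some subset of $V$ $m$-separates $u$ and $v$ if and only if one of the following holds:*

*(i) no node of $T$ contains both $u$ and $v$;*

*(ii) some node of $T$ contains both $u$ and $v$ and has a subset that $m$-separates them.*

The substance of the theorem is its "only if" part. We prove it in a form that names the separator.

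**Theorem 3.** *Suppose that $T$ is an $m$-separation tree for $G$ and that $\ell$ is a level function. Let $u,v$ be distinct non-adjacent vertices that lie in a common node, named so that $\ell(v)\le\ell(u)$. Then, for some node $C$ containing both, $u$ and $v$ are $m$-separated by*
$$
S_C=\{x\in C\setminus\{v\}:\ \ell(x)<\ell(u)\}.
$$

**Example 1.** Let $G$ have the five edges $v\leftrightarrow w\to p\to u\to z\leftarrow v$. Give $v,w,p,u,z$ the levels $0,0,1,2,3$. The nodes
$$
C_1=\{u,v,z\},\qquad C_2=\{u,v,w\},\qquad C_3=\{u,w,p\},
$$
joined in this order, form an $m$-separation tree. No subset of $C_1\setminus\{u,v\}$ blocks the chain $u\leftarrow p\leftarrow w\leftrightarrow v$. The second vertex of this chain is $p$, so the proof moves from $C_1$ one edge toward the node containing $p$. It arrives at $C_2$, where $S_{C_2}=\{w\}$ $m$-separates $u$ and $v$.

The recovery algorithm of Javidian and Valtorta (2018a, Algorithm 2) applies to a distribution faithful to $G$, so that conditional independence coincides with $m$-separation. Its output can be described as follows.

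1. Join every two vertices that lie in a common node of $T$.
2. Delete the edge between $u$ and $v$ if a node containing both has a subset $S_{uv}$ that $m$-separates them. Record $S_{uv}$.
3. For each recorded $S_{uv}$ and each $w\notin S_{uv}$ still joined to both $u$ and $v$, mark the triple $(u,w,v)$.

The *skeleton* of $G$ is its underlying undirected graph. A *$v$-structure* is a chain $(u,w,v)$ on which $w$ is a collider and whose ends are non-adjacent.

**Corollary 4.** *Steps 1 and 2 produce the skeleton of $G$, and step 3 marks exactly its $v$-structures.*

## 4. Comparison with Earlier Proofs and Advantages

Javidian and Valtorta (2018a,b) first find a node containing $u$ together with all its parents and bidirected neighbors. If that node contains $v$, they apply a local Markov property. Otherwise they pass to the nearest node containing $u$ and $v$, intersect it with the ancestors of the pair, and check that every chain is blocked. The table shows what becomes of each ingredient.

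| Ingredient | Javidian and Valtorta (2018a,b) | Appendix A |
|---|---|---|
| Chains that cross an edge of the tree | Two lemmas | Lemma 5 |
| Chains that leave an ancestral set | One lemma | Take a highest vertex (Step 1) |
| A node containing $u$ with all its parents and neighbors | One lemma | Not needed |
| Local Markov property | Used as a known result | Not needed |
| Finding a node and checking its separator | One lemma; for MVR CGs, cases nested five deep | One count (Steps 2 and 3) |

Two choices account for the saving. First, we take $u$ to be at least as high as $v$. A connecting chain must then begin with an edge $u\leftarrow p$, so bidirected edges need no separate treatment. Second, we let the connecting chains locate the node, so we only ever compare two parents of $u$. The second choice shortens the proof for DAGs as well.

Theorem 2 can also be reached by splitting $T$ repeatedly and applying Theorems 1 and 2 of Li et al. (2026), since MVR CGs are maximal ancestral graphs. Those theorems cover a larger class of graphs, which we do not treat. They already contain the case of a tree with two nodes, however, so that route leaves the main work inside the cited results.

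Several of our ingredients are borrowed. Lemma 5 condenses two lemmas of Xie et al. (2006), which Javidian and Valtorta (2018a) adapted to MVR CGs. Intersecting a node with an ancestral set and examining the first edge of a chain both appear in Javidian and Valtorta (2018a,b). Step 1 is a version of the standard fact that a connecting chain stays among the ancestors of its ends and of the conditioning set (Richardson and Spirtes, 2002). Directing the edges of a tree decomposition to locate a node is a familiar device in graph theory (Diestel, 2017, Chapter 12). Our contribution is to apply that device to the nodes containing both $u$ and $v$, with directions supplied by the chains that the sets $S_C$ fail to block.

## 5. Discussion and Conclusion

We have proved the decomposition theorem for all MVR CGs and all $m$-separation trees directly from the definitions. Each hypothesis has one role. The separation tree supplies Lemma 5, and the absence of partially directed cycles supplies the level function.

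Some acyclicity assumption is necessary. For the directed cycle $u\to a\to v\to b\to u$, the tree with nodes $\{u,v,a\}$ and $\{u,v,b\}$ satisfies both conditions of Definition 1. The only set that $m$-separates $u$ and $v$ is $\{a,b\}$, and it lies in neither node.

## Appendix A. Proofs of Theoretical Results

**Lemma 5.** *Let $CD$ be an edge of an $m$-separation tree. Every chain whose ends lie on opposite sides of $CD$ has a noncollider in $C\cap D$.*

**Proof.** Take a shortest subchain whose ends lie on opposite sides. By minimality, all its interior vertices, and hence all its colliders, are in $C\cap D$. It is blocked by $C\cap D$, so it must have a noncollider in $C\cap D$. This vertex is also a noncollider of the original chain. ∎

**Proof of Theorem 3.** Let $\mathcal N$ be the nonempty set of nodes containing both $u$ and $v$. Suppose, for a contradiction, that for every $C\in\mathcal N$ there is a chain
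$$
\rho_C=(u,p_C,\dots,v)
$$
that is $m$-connecting given $S_C$. The vertex $p_C$ is interior, because $u$ and $v$ are non-adjacent.

*Step 1: $p_C\to u$, and no noncollider of $\rho_C$ lies in $C$.*

Let $w$ be an interior vertex of $\rho_C$ of greatest level. If $\ell(w)\ge\ell(u)$, then no vertex of $\rho_C$ is higher than $w$, since $\ell(u)\ge\ell(v)$. By (1), $w$ is then a collider, so $w\in An(S_C)$. This is impossible, because every vertex of $An(S_C)$ is lower than $u$.

Thus all interior vertices are lower than $u$. In particular, $p_C\to u$ by (1). Moreover, every interior vertex that lies in $C$ belongs to $S_C$, and so is a collider.

*Step 2: there is an edge $e_C=CD$ of $T$ with $D\in\mathcal N$ and with $p_C$ on its $D$-side.*

Since $p_C\to u$, the vertex $p_C$ is a noncollider, so $p_C\notin C$. Let $e_C=CD$ be the first edge on the route in $T$ from $C$ to a node containing $p_C$. Then $p_C$ is on the $D$-side.

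If some $x\in\{u,v\}$ were not in $D$, it would be on the $C$-side. By Lemma 5, the part of $\rho_C$ between $p_C$ and $x$ would have a noncollider in $C\cap D$, contrary to Step 1. Hence $D\in\mathcal N$.

*Step 3: counting.*

The nodes in $\mathcal N$ induce a forest in $T$. This forest has fewer than $|\mathcal N|$ edges, and it contains every $e_C$. Therefore $e_C=e_D$ for two distinct nodes $C,D\in\mathcal N$, and this edge is $CD$. By Step 2, $p_C$ is on its $D$-side and $p_D$ is on its $C$-side. The sides are disjoint, so
$$
p_C\to u\leftarrow p_D
$$
is a chain with ends on opposite sides and no noncollider. This contradicts Lemma 5. ∎

**Proof of Theorem 2.** ($\Rightarrow$) A single edge cannot be blocked, so $u$ and $v$ are non-adjacent. If (i) fails, Theorem 3 gives (ii).

($\Leftarrow$) Condition (ii) provides a separator. Under (i), follow the route in $T$ from a node containing $u$ to a node containing $v$. Let $C$ be the last node on it that contains $u$. By (i), $v\notin C$, so there is a next node $D$, and $u\notin D$. Thus $u$ and $v$ lie on opposite sides of $CD$, and $C\cap D$ $m$-separates them. ∎

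## Appendix B. Proof for Correctness of the Algorithm

**Proof of Corollary 4.** Adjacent vertices cannot be $m$-separated. By Theorem 2 they lie in a common node, so step 1 joins them, and step 2 keeps the edge. By Theorem 3, step 2 deletes every edge placed between non-adjacent vertices. The result is therefore the skeleton.

Now let $(u,w,v)$ be a chain with non-adjacent ends. If $u$ and $v$ share no node, the triple is not marked. In this case they lie on opposite sides of an edge of $T$, as in the proof of Theorem 2, and Lemma 5 shows that $w$ is a noncollider.

If they share a node, a set $S_{uv}$ is recorded, and any such set blocks $(u,w,v)$. It therefore contains $w$ if $w$ is a noncollider, and omits $w$ if $w$ is a collider. So the triple is marked exactly when it is a $v$-structure. ∎
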